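\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}[2]{\mathsf{D}(#1\,\|\,#2)}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\diff}{\mathrm{d}}

\begin{document}

\title{Overcoming Inductive Bias without Validation Data by Type-II Relative Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of choosing among arbitrary learning algorithms is studied when each candidate is trained on all $n$ data points and none is left for validation. Typical candidates are empirical risk minimization (ERM) and its relative entropy regularizations (ERM-RER). The only assumption on the data distribution is that the labels contain a fraction $\epsilon$ of noise. The main result is an explicit rule that solves a sequence of Type-II ERM-RER problems. Its expected test risk is within $\delta$ of that of a designated baseline. It is also within $O(\sqrt{\eta})$ of that of the best of $M$ other candidates for bounded losses, and within $O(\eta)$ for the squared loss, where $\eta=\log(M/\delta)/\sqrt{\epsilon n}$. No stability or complexity condition is imposed, and matching lower bounds are proved. The same rule shows that one can denoise as well as the best of $\exp(o(\sqrt n))$ arbitrary denoisers on every identifiable memoryless channel whose output distributions share a common component. On some invertible channels, this is shown to be impossible even for two denoisers. Finally, a bound on one direction of the relative entropy between the data distribution and its label-randomized version is shown to suffice for selection, whereas a bound on the other direction does not.
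\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earning} algorithms based on empirical risk minimization (ERM) involve choices that the training error cannot settle. In ERM with relative entropy regularization (ERM-RER), these are the reference measure and the regularization factor~\cite{perlaza}. There is also the choice between the two directions of the relative entropy, called Type-I and Type-II in~\cite{daunas}, or among other $f$-divergences~\cite{daunasf}.

Such choices are usually made by holding out data. The oracle inequalities for hold-out and cross-validation~\cite{vdv,arlot}, and for progressive mixtures~\cite{yang,jrt}, compare the result with candidates trained on \emph{part} of the dataset. Guarantees relative to candidates trained on the whole dataset are known under stability conditions~\cite{kearns,bousquet}, and for projection or Lipschitz estimators under Gaussian noise~\cite{leung,bellec}. For unrestricted algorithms, a black-box test of which of two is better at sample size $n$ has little power unless many more than $n$ data points are available~\cite{luo}.

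\subsection{Motivation}

Daunas, Esnaola, Perlaza and Poor~\cite{daunas} examined Type-II regularization as a way of letting the data override the inductive bias of the reference measure. They concluded that the bias persists,\footnote{Their claim that the Type-II solution never leaves the support of the reference measure needs a qualification. Take two models with empirical risks $1$ and $0$, a reference measure concentrated on the first, and $\lambda<1$. The minimizer gives mass $1-\lambda$ to the second model. The results below solve Type-II problems only for reference measures with full support on a finite set, where the issue does not arise.} and they left the choice of the regularization factor open. Both matters lead to one question. Given algorithms with arbitrary inductive biases and a trusted baseline, can a single dataset deliver the test risk of the best algorithm, while losing almost nothing to the baseline on any distribution?

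Holding out data does not answer this question, because the risk of an algorithm can drop by a constant when a few data points are added. Protection relative to a baseline goes back to Hodges and Lehmann~\cite{hodges}. It has been studied for Gaussian means~\cite{george,koenker}, with sample splitting~\cite{zhou}, and in online prediction~\cite{kapralov}.

The question also arises in universal denoising~\cite{dude}, where the candidates act on the entire observed sequence. Ordentlich~\cite{ordentlich} asked whether one can always denoise as well as the better of two arbitrary denoisers. He gave a positive answer under restrictions on the denoisers, and without restrictions for the binary symmetric channel.

\subsection{Contributions}

This work shows that label noise makes selection without validation data possible, and it determines the cost. Up to constants, the optimal rates are those that an additional validation set of $\sqrt{\epsilon n}$ points would provide.

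Section~\ref{SecProblem} states the problem. Section~\ref{SecSolution} gives the rule and the main result, Theorem~\ref{ThMain}. Section~\ref{SecConverse} gives the matching lower bounds. Section~\ref{SecDenoising} treats denoising and Ordentlich's question. Section~\ref{SecAsymmetry} relates the role of noise to the asymmetry of the relative entropy, and Section~\ref{SecFinal} lists what remains open.

Several ingredients are borrowed. The update is a proximal step of the kind studied in~\cite{teboulle}, with the mixing of the fixed-share algorithm~\cite{herbster,cesa}. The idea that a slight randomization of noisy data is statistically invisible appears in~\cite{ordentlich}, and the loss estimator for denoising follows~\cite{dude,ordentlich}. The lower bounds use the dispersion effect of channel coding~\cite{ppv}, random monotone formulas~\cite{talagrand}, and secret sharing~\cite{benaloh}.

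The new step is to run the update along a path of progressively randomized labels, in such a way that the rule has the same form at every point of the path. The analysis then pays for \emph{one} randomized label, however long the path is.

\section{Empirical Risk Minimization and Algorithm Selection}\label{SecProblem}

Let $\set X$, $\set Y$ and $\hat{\set Y}$ be measurable spaces of patterns, labels and predictions, and let $\ell:\hat{\set Y}\times\set Y\to[0,1]$ be a measurable loss. An \emph{algorithm} is a measurable, possibly randomized, map $A:(\set X\times\set Y)^n\times\set X\to\hat{\set Y}$. Its \emph{test risk} under a probability measure $\nu$ on $\set X\times\set Y$ is
\begin{equation}
\R(A,\nu)=\E\,\ell\big(A(\boldsymbol Z,X),Y\big),
\end{equation}
where the $n$ points of the dataset $\boldsymbol Z$ and the test point $(X,Y)$ are independent with law $\nu$. The pattern marginal of $\nu$ is denoted by $\nu_X$. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$.

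\begin{definition}[Noise Floor]\label{DefNoise}
Let $\epsilon\in(0,1]$ and let $\mu$ be a probability measure on $\set Y$. The class $\set N(\epsilon,\mu)$ consists of all $\nu$ such that $\nu\ge\epsilon\,\nu_X\otimes\mu$.
\end{definition}

In classification, the condition holds if some fixed label has conditional probability at least $\epsilon$ at every pattern. For suitable $\epsilon$ and $\mu$, it also holds in Gaussian or Poisson regression with a bounded regression function. Nothing else about the noise, the patterns or the target is assumed.

\begin{definition}[Curved Loss]
Let $c>0$. The loss is \emph{$c$-curved} if a prediction $\hat y_U$ can be assigned measurably to each finitely supported probability measure $U$ on $\hat{\set Y}$ so that, for all $y\in\set Y$,
\begin{equation}\label{EqCurved}
\ell(\hat y_U,y)\le\int\ell(\cdot,y)\,\diff U-\frac1c\Var_U\big(\ell(\cdot,y)\big).
\end{equation}
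\end{definition}

The squared loss on $[0,1]$ is $4$-curved, with $\hat y_U$ the mean of $U$. Indeed, its Jensen gap is the variance of $U$, and it is $2$-Lipschitz.

\subsection{The Type-II ERM-RER Problem}

Let $\set J$ be a finite set, $L:\set J\to[0,1]$ an empirical risk function, $U$ a probability measure with full support on $\set J$, and $\lambda>0$. Write $\langle L,P\rangle=\sum_jL(j)P(j)$. The Type-II ERM-RER problem with reference measure $U$ is
\begin{equation}\label{EqTypeII}
\min_{P}\ \langle L,P\rangle+\lambda\KL{U}{P},
\end{equation}
over probability measures $P$ on $\set J$. The Type-I problem uses $\KL{P}{U}$ instead. The identity in the next lemma is due to~\cite[Theorem~1 and Lemma~12]{daunas}.

\begin{lemma}\label{LemStep}
The problem in~\eqref{EqTypeII} has a unique solution $P=\mathsf T_\lambda(U,L)$. For all $j\in\set J$,
\begin{align}
\frac{U(j)}{P(j)}&=1+\frac{L(j)-\langle L,P\rangle}{\lambda},\label{EqRatio}\\
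\langle L,U\rangle-L(j)&\le\frac{\Var_P(L)}{\lambda}+\lambda\log\frac{P(j)}{U(j)}.\label{EqStep}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{AppStep}.\end{IEEEproof}

\subsection{The Selection Problem}

Algorithms $A_0,\dots,A_M$ are given as black boxes, with $M\ge1$, and $A_0$ is the \emph{baseline}. Set $\set J=\{0,\dots,M\}$. The \emph{regret} of an algorithm $A$ under $\nu$ is
\begin{equation}
\R(A,\nu)-\min_{j\in\set J}\R(A_j,\nu).
\end{equation}
The algorithm $A$ receives the same $n$ data points as the candidates. It is called \emph{$\delta$-safe} if $\R(A,\nu)\le\R(A_0,\nu)+\delta$ for all $\nu\in\set N(\epsilon,\mu)$. The goal is a $\delta$-safe algorithm whose regret is small on all of $\set N(\epsilon,\mu)$.

\section{The Solution to the Selection Problem}\label{SecSolution}

\subsection{The Type-II Recursion}

Consider tuples $v=((x_1,y_1),\dots,(x_m,y_m))$ and measurable \emph{scores} $L_i(v,\cdot):\set J\to[0,1]$ for $1\le i\le m$. Let $v^{(i)}$ denote $v$ with the label $y_i$ replaced by a fresh draw from $\mu$. Fix a probability measure $Q$ with full support on $\set J$, reals $a,\lambda>0$, and an integer $k\ge1$. Define random probability measures on $\set J$ by
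\begin{equation}\label{EqRecursion}
U_0(v)=Q,\qquad
U_{t+1}(v)=\frac{\mathsf T_\lambda\big(U_t(v^{(I)}),\,L_I(v,\cdot)\big)+aQ}{1+a},
\end{equation}
where $I$ is uniform on $\{1,\dots,m\}$ and each level uses fresh randomness. The rule uses $U_T$, with $T$ independent and uniform on $\{0,\dots,k-1\}$.

In words, $T$ randomly chosen labels are randomized one at a time and then restored in reverse order. Each restoration triggers one Type-II step. The mixing with $Q$ is itself a Type-II regularization: as functions of the second argument,
\[
\KL{P}{\cdot}+a\KL{Q}{\cdot}\quad\text{and}\quad(1+a)\,\mathsf D\Big(\frac{P+aQ}{1+a}\,\Big\|\,\cdot\Big)
\]
differ by a constant.

For the selection problem, take $m=n+1$ and the leave-one-out scores
\begin{equation}\label{EqScores}
L_i(v,j)=\ell\big(A_j(v_{-i},x_i),y_i\big),
\end{equation}
where $v_{-i}$ is $v$ without its $i$th point. The seeds of randomized candidates are drawn once and kept fixed.

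\begin{definition}[Type-II Selection Rule]\label{DefRule}
Given a dataset $\boldsymbol z$ and a test pattern $x$, draw $y'$ from $\mu$. Insert $(x,y')$ into $\boldsymbol z$ at a uniformly random position, obtaining an $m$-tuple $v'$, and compute $U=U_T(v')$. The \emph{randomized rule} outputs $A_j(\boldsymbol z,x)$ with probability $U(j)$. For a curved loss, the \emph{averaged rule} outputs the prediction that~\eqref{EqCurved} assigns to this distribution of predictions.
\end{definition}

The test pattern supplies the one extra point that makes every call in~\eqref{EqScores} a call at sample size exactly $n$. Each candidate is called at most $k$ times per prediction.

\subsection{The Test Risk of the Solution}

Given $\delta\in(0,1/2]$, the parameters are chosen as
\begin{equation}\label{EqTuning}
\tau=\frac1{\sqrt{\epsilon m}},\quad
\eta=\tau\log\frac M\delta,\quad
a=4\eta,\quad k=\Big\lceil\frac1\tau\Big\rceil,\quad
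Q(0)=1-\delta,\quad Q(j)=\frac\delta M\ \ (j\ge1).
\end{equation}

\begin{theorem}\label{ThMain}
Let the parameters be those in~\eqref{EqTuning} with $m=n+1$, and assume $\eta\le1/4$. The following hold for all algorithms $A_0,\dots,A_M$ and all $\nu\in\set N(\epsilon,\mu)$.

$(i)$ The randomized rule $A$ with $\lambda=\sqrt{2/\eta}$ satisfies
\begin{equation}
\R(A,\nu)\le\min_j\R(A_j,\nu)+9\sqrt\eta,\qquad
\R(A,\nu)\le\R(A_0,\nu)+10\,\delta\sqrt\eta .
\end{equation}

$(ii)$ If the loss is $c$-curved, the averaged rule $A$ with $\lambda=1+c$ satisfies
\begin{equation}
\R(A,\nu)\le\min_j\R(A_j,\nu)+6(1+c)\eta,\qquad
\R(A,\nu)\le\R(A_0,\nu)+7(1+c)\,\delta\eta .
\end{equation}
\end{theorem}

The proof rests on three lemmas. They hold for arbitrary scores and for independent data that need not be identically distributed. Let $V=(V_1,\dots,V_m)$ have independent coordinates with laws $\nu_1,\dots,\nu_m$. Assume that $\nu_{i,X}\otimes\mu$ has a density $h_i$ with respect to $\nu_i$, and set
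\begin{equation}
S=\frac1m\sum_{i=1}^m\big(h_i(V_i)-1\big).
\end{equation}
With $I$ uniform and independent of $V$ and $T$, define
\begin{equation}\label{EqObjects}
U=U_T(V^{(I)}),\qquad L=L_I(V,\cdot),\qquad P=\mathsf T_\lambda(U,L),\qquad U^+=\frac{P+aQ}{1+a}.
\end{equation}
The first lemma measures the effect of randomizing one label.

\begin{lemma}\label{LemNoise}
The law of $V^{(I)}$ has density $1+S$ with respect to the law of $V$, and $\E S=0$. If all $\nu_i$ belong to $\set N(\epsilon,\mu)$ and $\tau=(\epsilon m)^{-1/2}\le1$, then the densities $h_i$ exist, $\E S^2\le\tau^2$, and $\E e^{S/\tau}\le e$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{AppStep}.\end{IEEEproof}

The second lemma is the core of the argument.

\begin{lemma}\label{LemPotential}
For all $j\in\set J$ and $\vartheta\in[0,1]$, with $\bar g=\log\frac{1+a}{aQ(j)}$,
\begin{equation}\label{EqPotential}
\E\Big[\log\frac{P(j)}{U(j)}+\vartheta\log\frac1{U^+(j)}\Big]
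\le\frac1k\log\frac1{Q(j)}
+\E\max_{0\le g\le\bar g}\Big\{g(S+\vartheta)+a\big(1-Q(j)e^g\big)\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{AppPotential}.\end{IEEEproof}

The third lemma evaluates this bound.

\begin{lemma}\label{LemTuned}
Let all $\nu_i$ belong to $\set N(\epsilon,\mu)$, and assume~\eqref{EqTuning} with $\eta\le1/4$. For all $\lambda>0$ and $j\in\set J$,
\begin{equation}\label{EqLogs}
\E\log\frac{P(j)}{U(j)}\le6\eta,\qquad
\E\Big[\log\frac{P(0)}{U(0)}+\eta\log\frac1{U^+(0)}\Big]\le7\delta\eta .
\end{equation}
If $\lambda=\sqrt{2/\eta}$, then
\begin{equation}\label{EqLinear}
\E\big[\langle L,U\rangle-L(j)\big]\le9\sqrt\eta,\qquad
\E\big[\langle L,U\rangle-L(0)\big]\le10\,\delta\sqrt\eta .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{AppTuned}.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{ThMain}]
It suffices to compare $A$ with each fixed $A_j$, conditionally on the seeds of the candidates. Let $I$ be the position chosen in Definition~\ref{DefRule}. Let $V$ be obtained by inserting the true test point $(X,Y)$ into $\boldsymbol Z$ at position $I$. Then $V$ has law $\nu^{m}$ and is independent of $I$. Moreover, $V_{-I}=\boldsymbol Z$, and the tuple $v'$ built by the rule is $V^{(I)}$. The weights used by the rule are therefore $U$ in~\eqref{EqObjects}, and $L(j)$ is exactly the test loss of $A_j$.

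The randomized rule has test risk $\E\langle L,U\rangle$, so $(i)$ follows from~\eqref{EqLinear}.

For $\lambda=1+c$, the identity~\eqref{EqRatio} gives $P\le(\lambda/c)U$, and hence $\Var_P(L)/\lambda\le\Var_U(L)/c$. By~\eqref{EqCurved} and~\eqref{EqStep}, the test loss of the averaged rule is at most $L(j)+\lambda\log(P(j)/U(j))$ for every $j$. Thus $(ii)$ follows from~\eqref{EqLogs}.
\end{IEEEproof}

When $\eta$ is large, the baseline itself can be used, since its regret is at most one. Doing so for $\eta>1/100$ in $(i)$, and for $\eta>1/35$ in $(ii)$ with $c=4$, gives the following.

\begin{corollary}\label{CorMain}
For all $n$, $\epsilon$, $M$ and $\delta\le1/2$, and all candidates, there is a $\delta$-safe algorithm whose regret on $\set N(\epsilon,\mu)$ is at most $10\sqrt\eta$. For the squared loss on $[0,1]$, there is one whose regret is at most $35\eta$.
\end{corollary}

In particular, let $A_0$ be ERM over any set of models. Let $A_1,\dots,A_M$ sample models from Type-I or Type-II ERM-RER solutions, with any reference measures and regularization factors. If $\log(M/\delta)=o(\sqrt{\epsilon n})$, the rule attains the test risk of the best of these choices up to $o(1)$. If all the reference measures are wrong, it loses at most $\delta$ to ERM, and $\delta$ may be as small as $\exp(-o(\sqrt{\epsilon n}))$.

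\section{Optimality of the Solution}\label{SecConverse}

For fixed predictors, the optimal rates of aggregation are $\log(M)/n$ and $\sqrt{\log(M)/n}$. For algorithms, the replacement of $n$ by $\sqrt{\epsilon n}$ cannot be avoided. This holds even for rules that know the candidates completely and have unlimited computation.

\begin{theorem}\label{ThConverse}
There are absolute constants $c_0,\delta_0>0$ with the following property. Let $n\ge128$ and $1/n\le\epsilon\le1/2$. Both statements below hold with $\alpha=1$ for the squared loss on $[0,1]$, and with $\alpha=1/2$ for a suitable loss with values in $\{0,\frac12,1\}$.

$(i)$ For every $M\ge1$, there are spaces, a measure $\mu$ and candidates $A_0,\dots,A_M$ such that every algorithm has, under some $\nu\in\set N(\epsilon,\mu)$, regret at least
\begin{equation}
c_0\min\Big\{1,\frac{\log(M+1)}{\sqrt{\epsilon n}}\Big\}^{\alpha}.
\end{equation}

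$(ii)$ For every $0<\delta\le\min\{\delta_0,1/n\}$, there are spaces, a measure $\mu$ and candidates $A_0,A_1$ such that every $\delta$-safe algorithm has, under some $\nu\in\set N(\epsilon,\mu)$, regret at least
\begin{equation}
c_0\min\Big\{1,\frac{\log(1/\delta)}{\sqrt{\epsilon n}}\Big\}^{\alpha}.
\end{equation}
\end{theorem}
\begin{IEEEproof}The cases $\alpha=1$ and $\alpha=1/2$ are treated in Appendices~\ref{AppSquared} and~\ref{AppBounded}.\end{IEEEproof}

Since $\log(M/\delta)\le2\max\{\log(M+1),\log(1/\delta)\}$, Theorem~\ref{ThConverse} and Corollary~\ref{CorMain} determine the minimax rates.

\begin{corollary}
In the range of Theorem~\ref{ThConverse}, the worst-case regret of the best $\delta$-safe algorithm is of order $\min\{1,\eta\}$ for the squared loss, and of order $\min\{1,\sqrt\eta\}$ over bounded losses. Without the safety requirement, the same holds with $\log(M+1)$ in place of $\log(M/\delta)$.
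\end{corollary}

Thus, for fixed $\epsilon\le1/2$, vanishing regret is achievable for all families of candidates if and only if $\log M=o(\sqrt n)$. For two candidates and a general bounded loss, the minimax regret is of order $n^{-1/4}$.

\section{The Denoising Problem}\label{SecDenoising}

Let $\Theta$ be a compact metric space, and let $\theta\mapsto W_\theta$ be a channel from $\Theta$ to $\set Y$ that is continuous in total variation. An unknown sequence $\boldsymbol\theta\in\Theta^n$ produces independent observations $Y_i\sim W_{\theta_i}$. A \emph{denoiser} is a possibly randomized map $A:\set Y^n\to\hat{\set Y}^n$, with risk
\begin{equation}
\R(A,\boldsymbol\theta)=\frac1n\sum_{i=1}^n\E\,\ell\big(A(\boldsymbol Y)_i,\theta_i\big).
\end{equation}
Here $\ell:\hat{\set Y}\times\Theta\to[0,1]$ is measurable, and the functions $\ell(\hat y,\cdot)$ are equicontinuous. The continuity conditions are automatic for finite $\Theta$. Regret is defined as before, with $\boldsymbol\theta$ in place of $\nu$.

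The channel is \emph{identifiable} if distinct input distributions give distinct output distributions. For finite alphabets, this means that the channel matrix has full row rank.

\begin{theorem}\label{ThDenoise}
Assume that $W_\theta\ge\epsilon\mu$ for all $\theta$, for some $\epsilon>0$ and some probability measure $\mu$.

$(i)$ Suppose the channel is identifiable. For every $\kappa>0$, there is $B<\infty$, depending only on the channel, the loss and $\kappa$, with the following property. For all denoisers $A_0,\dots,A_M$ and all $\delta\le1/2$ with $\eta=\log(M/\delta)/\sqrt{\epsilon n}\le1/4$, some denoiser $A$ satisfies, for all $\boldsymbol\theta\in\Theta^n$,
\begin{equation}
\R(A,\boldsymbol\theta)\le\min_j\R(A_j,\boldsymbol\theta)+18B\sqrt\eta+2\kappa,\qquad
\R(A,\boldsymbol\theta)\le\R(A_0,\boldsymbol\theta)+20B\delta\sqrt\eta+2\kappa .
\end{equation}
If $\Theta$ is finite, $\kappa=0$ is allowed.

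$(ii)$ Suppose the channel is not identifiable. Then, for some loss and two symbol-by-symbol denoisers, the worst-case regret of every denoiser is bounded away from zero, uniformly in $n$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{AppDenoise}.\end{IEEEproof}

Part $(i)$ gives vanishing regret against $\exp(o(\sqrt n))$ arbitrary denoisers. It covers every discrete memoryless channel of full row rank in which some output is reachable from all inputs. It also covers Gaussian and Poisson channels with bounded inputs. The next theorem shows that the question of~\cite{ordentlich} has a negative answer for general invertible channels, and that the number of denoisers cannot be increased.

\begin{theorem}\label{ThTypewriter}
Consider the Hamming loss.

$(i)$ Let $\Theta=\set Y=\mathbb Z_3$, and let $W_\theta$ be uniform on $\{\theta,\theta+1\}$. This channel is invertible. For every $n$, there are two denoisers against which every denoiser has worst-case regret at least $1/24$.

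$(ii)$ Consider the binary erasure channel with erasure probability $\epsilon\le1/2$, and let $n\ge16/\epsilon$. There are $M+1$ denoisers against which every denoiser has worst-case regret at least $\frac{\epsilon}{1152}\min\{1,\log(M+1)/\sqrt{\epsilon n}\}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{AppTypewriter}.\end{IEEEproof}

\section{Interplay Between the Relative Entropy Asymmetry and the Label Noise}\label{SecAsymmetry}

Definition~\ref{DefNoise} compares $\nu$ with its label-randomized version $\nu_X\otimes\mu$. If only vanishing regret is required, the comparison can be made through the relative entropy, but only in one direction.

\begin{theorem}\label{ThAsymmetry}
$(i)$ Let $m=n+1$ and $\zeta=\log\big((M+1)(1+\log m)\big)/\log m$. Consider the randomized rule with $Q$ uniform, $a=1/\log m$, $k=\lceil\log m\rceil$ and $\lambda=\zeta^{-1/2}$. For all candidates and all $\nu$, its regret is at most
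\begin{equation}
\big(2\,\KL{\nu_X\otimes\mu}{\nu}+5\big)\sqrt\zeta .
\end{equation}

$(ii)$ Let $\mu$ be uniform on $\{0,1\}$ and let the loss be the squared loss. For every $n$, there are two candidates such that every algorithm has regret at least $1/48$ under some $\nu$ with $\KL{\nu}{\nu_X\otimes\mu}=\log2$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{AppAsymmetry}.\end{IEEEproof}

When $\mu$ is the label marginal of $\nu$, these two relative entropies are the lautum information~\cite{lautum} and the mutual information between pattern and label. A bound on the former permits selection without validation data. A bound on the latter does not.

\section{Final Remarks}\label{SecFinal}

Under a noise floor, one dataset suffices both to train arbitrary algorithms and to choose among them, and an iterated Type-II regularization does so at the minimax rate. The inductive bias of any reference measure can therefore be exploited when it is right and discarded when it is wrong.

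The results have limits. The guarantees hold in expectation. The rule depends on the test pattern, and the tuning in~\eqref{EqTuning} uses $\mu$ and a lower bound on the noise level. The lower bound with $\alpha=1/2$ uses a large label set, so the exact rate for binary labels and the zero-one loss is not determined here. Neither is the exact class of channels without a common component on which selection among denoisers is possible.

\appendices

\section{Proofs of Lemmas~\ref{LemStep} and~\ref{LemNoise}}\label{AppStep}

\emph{Lemma~\ref{LemStep}.} The objective in~\eqref{EqTypeII} is strictly convex and tends to infinity at the boundary of the simplex. It thus has a unique minimizer, which satisfies $L(j)+\beta=\lambda U(j)/P(j)$ for some real $\beta$. Averaging with respect to $P$ gives $\langle L,P\rangle+\beta=\lambda$, and~\eqref{EqRatio} follows.

Multiplying~\eqref{EqRatio} by $P(j)L(j)$ and summing gives $\langle L,U\rangle=\langle L,P\rangle+\Var_P(L)/\lambda$. Moreover,
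\[
\langle L,P\rangle-L(j)=\lambda\Big(1-\frac{U(j)}{P(j)}\Big)\le\lambda\log\frac{P(j)}{U(j)}.
\]
Together these give~\eqref{EqStep}.

\emph{Lemma~\ref{LemNoise}.} By independence, the law of $V^{(i)}$ has density $h_i(V_i)$ with respect to that of $V$. Averaging over $i$ gives the first claim.

Under the noise floor, $0\le h_i\le1/\epsilon$ and $\E h_i(V_i)=1$. Hence $\Var(h_i(V_i))\le1/\epsilon$ and $\E S^2\le\tau^2$. The variables $s_i=(h_i(V_i)-1)/(m\tau)$ are independent and centered, with $s_i\le\tau\le1$ and $\E s_i^2\le1/m$. Since $e^s\le1+s+s^2$ for $s\le1$, it follows that $\E e^{S/\tau}\le(1+1/m)^m\le e$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{LemPotential}}\label{AppPotential}

Fix $j$, write $q=Q(j)$, and let $G_t=-\log U_t(V)(j)$. By~\eqref{EqRecursion}, $0\le G_t\le\bar g$, and $G_0=\log(1/q)$ is constant. Condition on $T=t$. Three facts are used.

First, $v\mapsto U_t(v)$ is the same Markov kernel whether it is applied to $V$ or to $V^{(I)}$. Lemma~\ref{LemNoise} therefore gives
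\[
\E[-\log U(j)]=\E[(1+S)G_t].
\]
Second, a comparison of~\eqref{EqObjects} with~\eqref{EqRecursion} shows that $U^+$ has the law of $U_{t+1}(V)$. Third,
\[
\log\frac{P(j)}{U^+(j)}\le\frac{P(j)}{U^+(j)}-1=a\Big(1-\frac{q}{U^+(j)}\Big).
\]
Given $T=t$, the left-hand side of~\eqref{EqPotential} is thus at most
\[
\E\big[G_t-G_{t+1}+SG_t+\vartheta G_{t+1}+a(1-qe^{G_{t+1}})\big].
\]
Since $\E[SG_0]=0$, the sum of these bounds over $t=0,\dots,k-1$ is
\[
G_0+\sum_{t=1}^{k-1}\E\big[(S+\vartheta)G_t+a(1-qe^{G_t})\big]
+\E\big[(\vartheta-1)G_k+a(1-qe^{G_k})\big].
\]
Each term of the middle sum is at most the expected maximum in~\eqref{EqPotential}. So is the last term, because it is at most $a(1-q)$, which is the value at $g=0$. Division by $k$ gives~\eqref{EqPotential}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{LemTuned}}\label{AppTuned}

Let $b=\log(M/\delta)\ge\log2$. Then $\eta=\tau b$, $\tau\le1$, $1/k\le\tau$, and $\log(1/Q(j))\le b$ for all $j$.

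\emph{First bound in~\eqref{EqLogs}.} Apply Lemma~\ref{LemPotential} with $\vartheta=0$, and write $g=\log(1/Q(j))+r$. Since $g\ge0$,
\[
gS+a(1-Q(j)e^g)\le bS_++a+(rS_+-ae^r)\le bS_++a+\frac{S^2}{e^2a}.
\]
The last step uses $\max_r(rs-ae^r)=s(\log(s/a)-1)$ for $s>0$, and $\log x-1\le x/e^2$. As $\E S_+=\E|S|/2\le\tau/2$, the right-hand side of~\eqref{EqPotential} is at most
\[
\eta+\frac\eta2+4\eta+\frac{\eta}{4e^2b^2}\le6\eta .
\]

\emph{Second bound in~\eqref{EqLogs}.} Apply Lemma~\ref{LemPotential} with $j=0$ and $\vartheta=\eta$. From $e^g\ge1+g+g^2/2$ and $aQ(0)\ge2\eta$,
\[
g(S+\eta)+a(1-Q(0)e^g)\le a\delta+g(S-\eta)-\eta g^2\le4\delta\eta+\frac{(S-\eta)_+^2}{4\eta}.
\]
The inequality $x_+^2\le4e^{x-2}$ and Lemma~\ref{LemNoise} give
\[
\E(S-\eta)_+^2\le4e^{-2}\tau^2\,\E e^{S/\tau-b}\le4\tau^2\delta/e .
\]
Also, $\log\frac1{1-\delta}\le2\delta\log2\le2\delta b$. The right-hand side of~\eqref{EqPotential} is therefore at most $\big(2+4+1/(eb^2)\big)\delta\eta\le7\delta\eta$.

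\emph{Bounds in~\eqref{EqLinear}.} Since $\Var_P(L)\le1/4$, inequality~\eqref{EqStep} bounds the first expectation by $1/(4\lambda)+6\lambda\eta\le9\sqrt\eta$. For the second, $a\le1$ gives
\[
\Var_P(L)\le\sum_jP(j)\big(L(j)-L(0)\big)^2\le1-P(0)\le(1+a)\big(1-U^+(0)\big)\le2\log\frac1{U^+(0)}.
\]
Since $2/\lambda=\lambda\eta$, inequalities~\eqref{EqStep} and~\eqref{EqLogs} bound the second expectation by $7\lambda\delta\eta\le10\,\delta\sqrt\eta$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThConverse} for the Squared Loss}\label{AppSquared}

\subsection{A Preliminary Lemma}

\begin{lemma}\label{LemWindow}
Let $0<\epsilon\le1/2$, let $K$ be binomial with parameters $n$ and $1-\epsilon$, and let $w\ge1$ be an integer.

$(i)$ For some integer $r\ge0$, the event
\[
\set F=\{r<K\le r+w\}\cap\big\{|K-(1-\epsilon)n|\le2\sqrt{\epsilon n}\big\}
\]
has probability at least $\frac1{24}\min\{1,w/\sqrt{\epsilon n}\}$.

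$(ii)$ Consider $M+1$ groups of $N=2^r$ indices, with one distinguished index that always survives. Given $K$, let every other index survive independently with probability $2^{-K}$. Let $C$ count the survivors in the group of the distinguished index, and let $C'$ count all survivors. If $K>r$, then $\Pr(C=1\mid K)\ge1/2$. If moreover $K\le r+1+\lfloor\log_2M\rfloor$, then $\Pr(C=1,\,C'\ge2\mid K)\ge1/6$.
\end{lemma}
\begin{IEEEproof}
By Chebyshev's inequality and $\Pr(K=0)\le1/2$, the positive integers within $2\sqrt{\epsilon n}$ of the mean carry probability at least $1/4$. They are covered by at most $4\sqrt{\epsilon n}/w+2$ windows of $w$ consecutive positive integers, which proves $(i)$.

For $(ii)$, the union bound gives $\Pr(C>1\mid K)\le N2^{-K}\le1/2$. Independently, the other groups contain a survivor with probability at least $1-\exp(-MN2^{-K})\ge1-e^{-1/2}\ge1/3$.
\end{IEEEproof}

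\subsection{The Construction}

Let the pattern $x\in\{0,1\}^{\mathbb N}$ consist of independent fair bits, and write $\xi_i=2x_i-1$. Under $\nu_i$, the label equals $x_i$ with probability $1-\epsilon$. Otherwise it is \emph{erased}, that is, it equals $1/2$. Under $\nu_\emptyset$, an independent fair bit replaces $x_i$. All these laws belong to $\set N(\epsilon,\mu)$, with $\mu$ the point mass at $1/2$.

Write predictions as $\hat y=\frac12+\frac{1-\epsilon}2g$, and let $\rho=(1-\epsilon)^2/4\ge1/16$. Up to additive terms that do not depend on the algorithm, the risk is $\rho\,\E(g-\xi_i)^2$ under $\nu_i$, and $\rho\,\E g^2$ under $\nu_\emptyset$.

Let $K$ count the unerased training labels. A feature \emph{survives} if it agrees with all of them. Under $\nu_i$, feature $i$ survives, and given $K$, each other feature survives independently with probability $2^{-K}$.

\emph{Part $(i)$.} Take $w=1+\lfloor\log_2M\rfloor\ge\log(M+1)$, and take $r$ and $N$ as in Lemma~\ref{LemWindow}. Split the first $(M+1)N$ features into $M+1$ groups of size $N$. Candidate $A_j$ uses for $g$ the average of $\xi_i$ over the survivors in group $j$, and $g=0$ if there are none.

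Draw the true index uniformly among the $(M+1)N$ features. The candidate of its group has average risk $\rho\,\E[1-1/C]$. The posterior of the index is uniform on all survivors, so every algorithm has average risk at least $\rho\,\E[1-1/C']$. The average regret is thus at least
\begin{equation}\label{EqGap}
\rho\,\E\Big[\frac1C-\frac1{C'}\Big]\ge\frac\rho2\Pr(C=1,\,C'\ge2).
\end{equation}
By Lemma~\ref{LemWindow}, this is at least $\rho\Pr(\set F)/12$, which proves the claim.

\emph{Part $(ii)$.} Take $w=\lfloor\frac14\log_2(1/\delta)\rfloor$, which is positive for $\delta\le1/16$, and take $r$ and $N$ as in Lemma~\ref{LemWindow}. Let $A_0$ use $g=0$. Let $A_1$ use the average $g_1$ of $\xi_i$ over the $C$ survivors among the first $N$ features.

Draw the true index uniformly among these $N$ features. Then $g_1$ is the posterior mean, so the average regret of an algorithm $g$ is at least $\rho\,\E(g-g_1)^2$. The likelihood ratio of its input with respect to $\nu_\emptyset$ is $C2^K/N$. On the event $\set F\cap\{C=1\}$, this ratio is at most $2^w$ and $|g_1|=1$, so that $(g-g_1)^2+g^2\ge1/2$.

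Safety under $\nu_\emptyset$ gives $\rho\,\E_{\nu_\emptyset}g^2\le\delta$. Therefore
\[
\rho\,\E(g-g_1)^2+2^w\delta\ge\frac\rho2\Pr\big(\set F\cap\{C=1\}\big)\ge\frac{\Pr(\set F)}{64}.
\]
Finally, $2^w\delta\le\delta^{3/4}\le\delta_0^{1/4}n^{-1/2}$, whereas $\Pr(\set F)\ge n^{-1/2}/24$. For $\delta_0$ small enough, the average regret is at least $\Pr(\set F)/128$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThConverse} for Bounded Losses}\label{AppBounded}

\subsection{The Construction}

Let $\set X=\{1,\dots,N\}$ carry the uniform distribution. Fix integers $d\ge1$ and $q\ge2$, and reals $p,\gamma\in(0,1]$. A random data distribution $\nu$ is built from $\sigma\in\{\pm1\}^d$, with the convention $\sigma_0=0$.

Independently for each $q$-element subset $H$ of $\set X$, draw a color $c_H$. It equals $0$ with probability $1-p$, and is otherwise uniform on $\{1,\dots,d\}$. Then draw signs $(\xi_{H,x})_{x\in H}$ with probability mass function
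\[
2^{-q}\Big(1+\gamma\,\sigma_{c_H}\prod_{x\in H}\xi_{H,x}\Big).
\]
Any $q-1$ of these signs are independent and fair, whatever $\sigma$ and $c_H$ are.

Under $\nu$, the label of $x$ is the list of triples $(H,c_H,\xi_{H,x})$ over all $H\ni x$, with probability $1-\epsilon$. Otherwise it is an erasure symbol. Thus $\nu\in\set N(\epsilon,\mu)$, with $\mu$ the point mass at that symbol. A prediction is a pair $(H,s)$ with $s\in\{\pm1\}$. Its loss is $0$ if the label lists the sign $s$ for $H$, is $1$ if it lists $-s$, and is $1/2$ otherwise.

The $n$ training patterns and the test pattern $X$ are distinct except with probability at most $(n+1)^2/N$. The analysis conditions on their being distinct. As $N$ is chosen last, the resulting errors can be made arbitrarily small.

Let $\set U$ be the set of training patterns with unerased labels, and let $K=|\set U|$. A set $H$ with $c_H\ne0$ is called \emph{closed} if $H\subseteq\set U$. It is called \emph{open} if $X\in H$ and $H\setminus\{X\}\subseteq\set U$. The construction has three properties.
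\begin{itemize}
\item The likelihood of the training data depends on $\sigma$ only through the colors and sign products of the closed sets.
\item Given $\sigma$, the training data and $X\in H$, the mean of $\xi_{H,X}$ is $\gamma\sigma_{c_H}\prod_{x\in H\setminus\{X\}}\xi_{H,x}$ if $H$ is open, and zero otherwise.
\item Given $\set U$ and $X$, the open sets and their colors are independent of $\sigma$ and of all variables attached to subsets of $\set U$.
\end{itemize}

Open sets can be recognized from the training labels. Let the candidate $A_\sigma$ pick an open set $H$, if there is one, and predict the sign $\sigma_{c_H}\prod_{x\in H\setminus\{X\}}\xi_{H,x}$. Otherwise it predicts arbitrarily. Given $\sigma$, this candidate is optimal. Its conditional expected loss is $\frac12-\frac{(1-\epsilon)\gamma}2$ when an open set exists, and $\frac12$ otherwise.

\subsection{Choice of Parameters}

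Let $\omega=\sqrt{n/\epsilon}\in[16,n]$ and $q=1+\lceil\omega/16\rceil$. Then $\omega/16\le q-1\le\omega/8$ and $q\le n/8$. Let $\set W$ be the set of integers within $2\sqrt{\epsilon n}$ of $(1-\epsilon)n$, so that $\Pr(K\in\set W)\ge3/4$. Every $t\in\set W$ satisfies $t\ge3n/8$, and hence
\[
\binom{t+1}{q-1}\Big/\binom t{q-1}=1+\frac{q-1}{t+2-q}\le1+\frac1{2\sqrt{\epsilon n}} .
\]
Choose $p$ such that $p\binom{\max\set W}{q-1}=1/2$. Given $K=t\in\set W$, the expected numbers $m_1$ of open sets and $m_0$ of closed sets satisfy
\begin{equation}\label{EqCounts}
\frac1{2e^2}\le m_1=p\binom t{q-1}\le\frac12,\qquad
m_0=p\binom tq\le\frac{n}{2q}\le8\sqrt{\epsilon n}.
\end{equation}
In particular, there is exactly one open set with conditional probability at least $m_1(1-m_1)\ge1/(4e^2)$.

\subsection{The Two Bounds}

\emph{Part $(i)$.} Let $d=\lfloor\log_2(M+1)\rfloor$ and $\gamma^2=\min\{1,d/(64\sqrt{\epsilon n})\}$. The candidates are the $2^d$ algorithms $A_\sigma$, repeated if necessary. Draw $\sigma$ uniformly, and let $\bar\sigma_c$ be the posterior mean of $\sigma_c$.

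Given the colors, the sign products of the closed sets of color $c$ are conditionally independent given $\sigma_c$. Each carries mutual information at most $\gamma^2$ about $\sigma_c$. By Pinsker's inequality and~\eqref{EqCounts}, for $t\in\set W$,
\[
\E[\bar\sigma_c^2\mid K=t]\le2\gamma^2m_0/d\le1/4 .
\]
The conditional excess loss of any algorithm over $A_\sigma$ is nonnegative. If there is exactly one open set $H$, it is at least $\frac{(1-\epsilon)\gamma}2(1-|\bar\sigma_{c_H}|)$. By the third property above, the average regret is at least
\[
\frac34\cdot\frac1{4e^2}\cdot\frac\gamma4\cdot\frac12 ,
\]
which proves the claim.

\emph{Part $(ii)$.} Let $d=1$ and $\gamma^2=\min\{1/4,\log(1/\delta)/(192\sqrt{\epsilon n})\}$. The baseline $A_0$ is the candidate for $\sigma=+1$, and $A_1$ is the candidate for $\sigma=-1$. Subscripts $\pm$ indicate conditioning on $\sigma=\pm1$.

Let $r_\pm\ge0$ be the conditional excess loss of a given algorithm over $A_\sigma$ when $\sigma=\pm1$, as a function of its input and its prediction. Whenever an open set exists, $r_++r_-=(1-\epsilon)\gamma$. Safety gives $\E_+r_+\le\delta$.

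Let $\Lambda$ be the likelihood ratio of the training data under $\sigma=-1$ with respect to $\sigma=+1$. For $t\in\set W$,
\[
\E_-[\Lambda\mid K=t]=\Big(1+p\,\frac{4\gamma^2}{1-\gamma^2}\Big)^{\binom tq}\le e^{6\gamma^2m_0}\le\delta^{-1/4}.
\]
By Markov's inequality, $\Lambda\le2\delta^{-1/4}$ with conditional probability at least $1/2$, independently of the open sets. Therefore
\[
\E_-r_-+2\delta^{3/4}\ge\E_-\big[(r_-+r_+)\mathbf 1\{\Lambda\le2\delta^{-1/4}\}\big]
\ge\frac34\cdot\frac12\cdot\frac1{4e^2}\cdot\frac\gamma2 .
\]
Finally, $\delta^{3/4}\le\delta_0^{1/2}n^{-1/4}$, whereas $\gamma\ge n^{-1/4}/14$ for $\delta\le1/e$. The claim follows for $\delta_0$ small enough. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThDenoise}}\label{AppDenoise}

\emph{Part $(i)$.} For bounded measurable $\varphi:\set Y\to\mathbb R$, let $W\varphi(\theta)=\int\varphi\,\diff W_\theta$. These functions form a subspace of the continuous functions on $\Theta$ that contains the constants. If a signed measure annihilates this subspace, its positive and negative parts have the same mass and the same output measure. By identifiability, the signed measure is zero. The subspace is therefore dense, by the Hahn--Banach theorem.

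For measurable $f:\set Y\to\hat{\set Y}$, let $r_f(\theta)=\int\ell(f(y),\theta)\,\diff W_\theta(y)$. The functions $r_f$ are uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem, there is a finite list of functions $\varphi$, bounded in absolute value by some $B$, such that every $f$ admits one with $\sup_\theta|W\varphi(\theta)-r_f(\theta)|\le\kappa$. Let $\varphi_f$ be the first such function in the list.

If $\Theta$ is finite, choose instead $\varphi_\theta$ with $W\varphi_\theta$ equal to the indicator of $\theta$, and set $\varphi_f=\sum_\theta r_f(\theta)\varphi_\theta$. This gives $\kappa=0$.

Fix the seeds of the candidates. Let $f_{ij}$ be the map $y_i\mapsto A_j(\boldsymbol y)_i$, which is determined by $\boldsymbol y_{-i}$. Use the recursion~\eqref{EqRecursion} with $m=n$, no patterns, the tuning~\eqref{EqTuning}, $\lambda=\sqrt{2/\eta}$, and the scores
\[
L_i(\boldsymbol y,j)=\frac{B+\varphi_{f_{ij}}(y_i)}{2B}.
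\]
These scores are measurable, because the supremum over $\theta$ can be taken over a countable dense set. At coordinate $i$, the denoiser $A$ computes $U^i=U_T(\boldsymbol Y^{(i)})$ and outputs $A_j(\boldsymbol Y)_i$ with probability $U^i(j)$.

The weights $U^i$ and the maps $f_{ij}$ are jointly independent of $Y_i$. Given them, $\varphi_{f_{ij}}(Y_i)$ and $\ell(A_j(\boldsymbol Y)_i,\theta_i)$ have means $W\varphi_{f_{ij}}(\theta_i)$ and $r_{f_{ij}}(\theta_i)$, which differ by at most $\kappa$. In the notation of~\eqref{EqObjects}, it follows that
\[
\R(A,\boldsymbol\theta)-\R(A_j,\boldsymbol\theta)\le2B\,\E\big[\langle L,U\rangle-L(j)\big]+2\kappa .
\]
Lemma~\ref{LemTuned} with $\nu_i=W_{\theta_i}$ gives both bounds.

\emph{Part $(ii)$.} Let $\pi_0\ne\pi_1$ have the same output distribution. Choose a continuous $\phi:\Theta\to[0,1]$ with $\Delta=\int\phi\,\diff(\pi_0-\pi_1)\ne0$, and let $\ell(\hat y,\theta)=(\hat y-\phi(\theta))^2$ for $\hat y\in[0,1]$. Let $A_j$ output the posterior mean of $\phi(\theta_i)$ given $Y_i$ under $\pi_j$.

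When $\boldsymbol\theta\sim\pi_j^n$, the average excess risk of $A$ over $A_j$ is $\frac1n\E\|A-A_j\|^2$. The law of $\boldsymbol Y$ is the same for $j=0$ and $j=1$. The two excess risks therefore sum to at least $\frac1{2n}\E\|A_0-A_1\|^2\ge\Delta^2/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThTypewriter}}\label{AppTypewriter}

Let $\psi(C)$ be the expected absolute value of the average of $C$ independent fair signs. It is nonincreasing by Jensen's inequality, with $\psi(1)=1$ and $\psi(2)=1/2$.

In both parts, draw several codebooks of $N$ independent uniform words of length $n$. The candidates are the Bayes denoisers for the uniform prior on each codebook. The input is a uniformly chosen word from all the codebooks. A word \emph{survives} if it can produce the observed output. Let $C$ and $C'$ count the survivors in the true codebook and in all codebooks. All survivors have the same likelihood, so each Bayes denoiser takes a coordinatewise majority among the relevant survivors.

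The worst-case regret of any denoiser is at least the difference between two average risks: that of the Bayes denoiser for all codebooks, and that of the candidate of the true codebook. It suffices to bound this difference on average over the codebooks.

\emph{Part $(i)$.} The channel matrix has determinant $1/4$. Take two codebooks with $N=\lceil\frac12(3/2)^n\rceil$. Each wrong word survives independently with probability $(2/3)^n$. As in Lemma~\ref{LemWindow}$(ii)$, $\Pr(C=1,\,C'\ge2)\ge1/6$.

Given the output and the set of survivors, the surviving words are independent and uniform on $\boldsymbol Y-\{0,1\}^n$. A majority among $C$ survivors thus has risk $(1-\psi(C))/2$. The difference is $\frac12\E[\psi(C)-\psi(C')]\ge\frac14\cdot\frac16$.

\emph{Part $(ii)$.} Take $M+1$ codebooks, with $w=1+\lfloor\log_2M\rfloor$ and $N=2^r$ as in Lemma~\ref{LemWindow}. Let $K$ count the unerased outputs. On erased coordinates, the survivors have independent fair bits. On $\set F$, it holds that $(n-K)/n\ge\epsilon/2$, because $n\ge16/\epsilon$. The difference is
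\[
\frac12\E\Big[\frac{n-K}n\big(\psi(C)-\psi(C')\big)\Big]\ge\frac{\epsilon}{48}\Pr(\set F),
\]
and Lemma~\ref{LemWindow}$(i)$ gives the claim. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThAsymmetry}}\label{AppAsymmetry}

\emph{Part $(i)$.} Assume that $D=\KL{\nu_X\otimes\mu}{\nu}$ is finite. Then the density $h$ of $\nu_X\otimes\mu$ with respect to $\nu$ exists, and $\E[h\log h]=D$. Split $h$ at the level $\sqrt m$. The part $h\mathbf 1\{h\le\sqrt m\}$ has variance at most $\sqrt m$. Since $h\log h\ge-1/e$, the other part has mean at most $2(D+1/e)/\log m$. Hence
\[
\E S_+\le\frac{m^{-1/4}}2+\frac{2(D+1/e)}{\log m}\le\frac{2D+2}{\log m}.
\]
With the stated parameters, $\bar g=\zeta\log m\ge1$. Lemma~\ref{LemPotential} with $\vartheta=0$ gives
\[
\E\log\frac{P(j)}{U(j)}\le\frac{\bar g}{k}+\bar g\,\E S_++a\le(2D+4)\zeta .
\]
As in the proof of Theorem~\ref{ThMain}, inequality~\eqref{EqStep} bounds the regret by $1/(4\lambda)+\lambda(2D+4)\zeta\le(2D+5)\sqrt\zeta$.

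\emph{Part $(ii)$.} Use the construction of Appendix~\ref{AppSquared} with $\epsilon=0$, $M=1$ and $r=n-1$. Each $\nu_i$ satisfies $\KL{\nu_i}{\nu_{i,X}\otimes\mu}=\log2$. Here $K=n$ and $\rho=1/4$, and the argument of Lemma~\ref{LemWindow}$(ii)$ gives $\Pr(C=1,\,C'\ge2)\ge1/6$. By~\eqref{EqGap}, the average regret is at least $1/48$. \hfill$\blacksquare$

\end{document}
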